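\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{\mathsf E}
\newcommand{\W}{\mathcal W}
\newcommand{\Sp}{\mathcal S_+}
\newcommand{\Sm}{\mathcal S_-}
\newcommand{\F}{\mathfrak F}
\newcommand{\pair}[1]{\langle#1\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Drift estimation for nonlinear mixed equations]
{Maximum likelihood drift estimation for nonlinear equations driven by two fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

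\begin{abstract}
We find the exact likelihood of the parameter $\theta\in\R$ in the multidimensional equation
$$dX=\theta a(X)\,dt+\sigma_1(X)\,dB^{H_1}+\sigma_2(X)\,dB^{H_2},\qquad \tfrac12\le H_1<H_2<1,$$
when the two fractional Brownian motions are independent, $\sigma_1$ is invertible and only $X$ is observed. The maximum likelihood estimator (MLE) is obtained from a linear equation of the second kind whose kernel depends on the trajectory. It is strongly consistent whenever a consistent estimator exists. For periodic coefficients it is asymptotically normal and efficient, and an algebraic condition selects one of the rates $T^{1-H_2}$, $T^{1-H_1}$, $T^{1/2}$. We also extend the theorems of Cheridito and van Zanten to such equations: if $\sigma_2(X(0))\ne0$, then deleting the second noise gives an equivalent law exactly when $H_2-H_1>\frac14$.
\end{abstract}
\maketitle

\section{Introduction. Fractional operators and mixed equations}\label{intro}

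Let $X$ be the solution of the $d$-dimensional equation
\begin{equation}\label{sde}
X(t)=x+\theta\int_0^ta(X)\,ds+\int_0^t\sigma_1(X)\,dB^{H_1}+\int_0^t\sigma_2(X)\,dB^{H_2},
\end{equation}
where $B^{H_1}$ and $B^{H_2}$ are independent fractional Brownian motions of dimensions $d$ and $m$, and $\frac12\le H_1<H_2<1$. The stochastic integrals are Young integrals, except that the first one is an It\^o integral when $H_1=\frac12$. One trajectory of $X$ is observed on $[0,T]$, and the task is to estimate $\theta\in\R$.

For constant coefficients $X$ is Gaussian. In this case the MLE was constructed by Cai, Chigansky and Kleptsyna \cite{CCK} for $H_1=\frac12$, and by Mishura \cite{Mish} for $H_1>\frac12$ and $H_2-H_1>\frac14$. Its rate is $T^{1-H_2}$. The restriction on the indices was relaxed in \cite{MV,MRS}, and the computation of the estimator is studied in \cite{MRY}. A state-dependent drift can be treated as long as the noises enter only through their sum, see \cite{CK}. For a general nonconstant matrix $\sigma_1^{-1}\sigma_2$ this reduction to one Gaussian noise is lost, and the Girsanov density is not a function of the observations. Kozachenko, Melnikov and Mishura \cite{KMM}, who studied scalar equations of this type with $H_1=\frac12$, pointed out that the standard MLE is unavailable and used other estimators. To our knowledge, the likelihood of \eqref{sde} has remained unknown.

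We compute it for all $H_1,H_2$ and $T$. The main observation is that, although $X$ is neither Gaussian nor Markov, the noise $B^{H_2}$ is Gaussian conditionally on $X$. The resulting formula shows that the rate of the linear model is unstable. In the scalar equation
\begin{equation}\label{example}
dX=\theta\,dt+dB^{H_1}+(1+\epsilon\cos2\pi X)\,dB^{H_2},\qquad H_1>\tfrac12,
\end{equation}
the optimal rate is $T^{1-H_2}$ for $\epsilon=0$. For every $\epsilon\neq0$ it is $T^{1-H_1}$, and the asymptotic variance is the same as if $B^{H_2}$ were absent. We also determine the role of the condition $H_2-H_1>\frac14$. By the theorems of Cheridito \cite{Cher} and van Zanten \cite{vZ}, it is the criterion for $B^{H_1}+B^{H_2}$ to be equivalent in law to $B^{H_1}$. We prove that the same criterion holds for \eqref{sde}.

We now fix notation and collect the known facts that will be used. The norm and scalar product of $L^2=L^2[0,T]$ are denoted by $\|\cdot\|$ and $\pair{\cdot,\cdot}$, and $C^\beta$ is the H\"older space. Scalar operators act on vectors componentwise, and integrals of a vector against a vector are scalar products. For $H\in(\frac12,1)$ and $\alpha=H-\frac12$ put
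$$
K_Hv=c_H\,t^{\alpha}I_{0+}^\alpha(t^{-\alpha}v),\qquad
K_H^*\psi=c_H\,t^{-\alpha}I_{T-}^\alpha(t^{\alpha}\psi),
$$
where $I^\alpha_{0+}$, $I^\alpha_{T-}$ are the Riemann--Liouville integrals and $c_H^2=2H\Gamma(1+\alpha)\Gamma(1-\alpha)/\Gamma(1-2\alpha)$. Let $K_{1/2}$ be the identity. We write $K_i=K_{H_i}$ and $\alpha_i=H_i-\frac12$. There are independent Wiener processes $W_1,W_2$, generating the same filtrations as $B^{H_1},B^{H_2}$, such that
\begin{equation}\label{rep}
\int_0^T\psi\,dB^{H_i}=\int_0^TK_i^*\psi\,dW_i,\qquad\psi\in L^2,
\end{equation}
see \cite{Mbook}. Adding $\int_0^\cdot v\,ds$ to $W_i$ adds $\int_0^\cdot K_iv\,ds$ to $B^{H_i}$.

The Cameron--Martin norm $\|u\|_{H,T}=\|K_H^{-1}u\|$ satisfies
\begin{equation}\label{scale}
\begin{gathered}
\|u\|_{H,T}^2=T^{2-2H}\|u(T\cdot)\|_{H,1}^2,\\
\|1\|_{H,1}^{-2}=\lambda_H:=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.
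\end{gathered}
\end{equation}
Since $\|K_H^*\psi\|^2$ is a constant multiple of $\int|\widehat\psi(\xi)|^2|\xi|^{1-2H}d\xi$, duality gives, for $H>\frac12$ and a constant $\kappa_H>0$,
\begin{equation}\label{ext}
\|u\|^2_{H,T}=\min_{\bar u}\ \kappa_H\iint_{\R^2}\frac{|\bar u(t)-\bar u(s)|^2}{|t-s|^{2H}}\,ds\,dt,
\end{equation}
where $\bar u\in L^{1/(1-H)}(\R)$ runs over the extensions of $u$.

For $p=1,2$ and $0<s<1/p$, let $\W_p^s$ be the Sobolev--Slobodetskii space with the norm
$$
\|h\|_{L^p[0,T]}+\Big(\iint_{[0,T]^2}\frac{|h(t)-h(r)|^p}{|t-r|^{1+sp}}\,dr\,dt\Big)^{1/p},
$$
and let $\W_2^0=L^2$. In this range of indices, extension by zero to the line is bounded, and both step functions and $C_c^\infty(0,T)$ are dense. The embedding $\W_p^{s'}\subset\W_p^s$ is compact for $s'>s$. Functions from $C^\beta$ with $\beta>s$ are multipliers of $\W_p^s$, and $\W_1^s\subset L^2$ for $s>\frac12$. See \cite{Tr} for these facts. If $s+\beta>1$, the pathwise integral $\int_0^Th\,dy$ is a bounded bilinear form on $\W_1^s\times C^\beta$, see \cite{Za,NR}.

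Throughout the paper, $a$ is Lipschitz, $\sigma_1$ and $\sigma_2$ are bounded together with all their derivatives, and $\sigma_1$ has a bounded inverse. Fix $\gamma\in(H_1,H_2)$, and denote by $X^{\theta,z}$ the solution of \eqref{sde} with $B^{H_2}$ replaced by a path $z\in C^\gamma$. We rely on two facts about this equation.
\begin{enumerate}[(E1)]
\item A strong solution exists and is H\"older continuous of every order below $H_1$. It is pathwise unique, also up to a stopping time \cite{NR,GN,Sh}.
\item Suppose that $\theta a$ is bounded with all its derivatives, and let $\beta<H_1$ be close to $H_1$. Regard $B^{H_1}$ as an element of $C^\beta$ if $H_1>\frac12$, and as a $\beta$-H\"older Stratonovich rough path if $H_1=\frac12$. Then the solution is a continuous function of $(x,B^{H_1},z)$. On smooth driving paths this function solves the ordinary differential equation, with the Stratonovich correction if $H_1=\frac12$. The $\beta$-H\"older seminorm of the solution is bounded, uniformly in $x$, by a polynomial in the norms of the driving paths. The solutions form a smooth flow whose derivatives are $\beta$-H\"older in time, locally uniformly in $x$. Every neighbourhood of a smooth path issuing from zero has positive probability under the law of $(B^{H_1},B^{H_2})$. See \cite{FV,FH}, and \cite{NS} for the identification of mixed and rough equations.
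\end{enumerate}

Section \ref{main} contains the construction of the MLE, its asymptotic behaviour and the equivalence theorem, in this order. Three auxiliary lemmas, which do not depend on Section \ref{main}, are proved in Section \ref{app}.

\section{The main problem}\label{main}

Let $P_\theta$ be a probability under which $X$ satisfies \eqref{sde}, let $\mu_\theta$ be the law of $X$ on $C[0,T]$, and let $(\F^X_t)$ be the filtration of $X$. The letters $C,c$ denote positive constants whose values may change. Introduce the observable processes
$$
f(t)=\sigma_1^{-1}a(X(t)),\qquad g(t)=\sigma_1^{-1}\sigma_2(X(t)),
$$
and
\begin{equation}\label{Z}
Z(t)=\int_0^t\sigma_1^{-1}(X)\,dX=\theta\int_0^tf\,ds+B^{H_1}(t)+\int_0^tg\,dB^{H_2},
\end{equation}
where the first integral is the limit in probability of left-point Riemann sums. The likelihood will be expressed through
\begin{equation}\label{A}
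\varphi=K_1^{-1}f,\qquad Av=K_1^{-1}(g\,K_2v),\qquad Q=I+A^*A,
\end{equation}
where $A^*$ is the adjoint in $L^2$. For a fixed $v$, both $\varphi$ and $Av$ are nonanticipative functionals of $X$.

Fix $\varepsilon>0$ with $3\varepsilon<\min(H_2-H_1,1-H_2)$ and put
$$
\Sp=\W_1^{1/2+\varepsilon},\qquad \Sm=\W_1^{1/2-\varepsilon}\cap L^2.
$$
The embedding $\Sp\subset\Sm$ is compact. Elements of $\Sp$ can be integrated pathwise against a Wiener process.

\begin{lemma}\label{LA}
For every trajectory that is H\"older continuous of all orders below $H_1$, we have $\varphi\in\Sm$. The operator $A$ is bounded in $L^2$ and in $\Sm$, the operator $A^*$ is bounded from $\Sm$ to $\Sp$, and $Q$ is an automorphism of $\Sp$.
\end{lemma}

\begin{proof}
Let $H_1-\varepsilon/2\le\beta<H_1$, so that $f,g\in C^\beta$. By Lemma \ref{iso}, $\varphi\in\Sm$, and all the following maps are bounded:
\begin{gather*}
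L^2\xrightarrow{K_2}\W_2^{\alpha_2}\xrightarrow{\ g\ }\W_2^{\alpha_1}\xrightarrow{K_1^{-1}}L^2,\\
\W_1^{1/2-\varepsilon}\xrightarrow{K_2}\W_1^{H_2-\varepsilon}\xrightarrow{\ g\ }\W_1^{H_1-\varepsilon}\xrightarrow{K_1^{-1}}\W_1^{1/2-\varepsilon},\\
\W_1^{1/2-\varepsilon}\xrightarrow{(K_1^*)^{-1}}\W_1^{1-H_1-\varepsilon}\xrightarrow{\ g^\top}\W_1^{1-H_2+\varepsilon}\xrightarrow{K_2^*}\Sp.
\end{gather*}
Each composition has norm at most $C\|g\|_{C^\beta}$. For $h\in C_c^\infty(0,T)$ the function $(K_1^*)^{-1}h$ is $O(t^{-\alpha_1})$ and so belongs to $L^2$. Hence the last composition equals $A^*$ on such $h$, and by density on $\Sm$.

It follows that $A^*A$ is compact in $\Sp$. The operator $Q$ is injective because $\pair{v,Qv}\ge\|v\|^2$. By the Fredholm alternative it is invertible.
\end{proof}

Next we apply to $Z$ the transformation that turns $B^{H_1}$ into $W_1$. For $h\in\Sp$ put
$$
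\int_0^Th\,dY:=\int_0^T(K_1^*)^{-1}h\,dZ.
$$
This is an observable bounded functional on $\Sp$, since $(K_1^*)^{-1}h\in\W_1^{1-H_1+\varepsilon}$. Its values on indicators define the process $Y$, and $Y=Z$ when $H_1=\frac12$. For less regular $h$ we use the forward integral of Russo and Vallois \cite{RV},
$$
\int_0^Th\,d^-Y=\lim_{r\downarrow0}\int_0^TS_rh\,dY,\qquad S_rh(t)=\frac1r\int_{(t-r)^+}^th(s)\,ds,
$$
with the limit in probability. The operators $S_r$ map $L^2$ into $\Sp$ and are contractions in $L^2$. In $\Sm$ they are uniformly bounded and converge strongly to the identity. From now on, stochastic integrals without limits are taken over $[0,T]$.

\begin{lemma}\label{LY}
Under $P_0$, almost surely, for all $h\in\Sp$,
\begin{equation}\label{Y1}
\int h\,dY=\int h\,dW_1+\int A^*h\,dW_2.
\end{equation}
If $\psi$ is an adapted process with paths in $\Sm$, then
\begin{equation}\label{Y2}
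\int\psi\,d^-Y=\int\psi\,dW_1+\int A^*\psi\,dW_2,
\end{equation}
where the first integral on the right is an It\^o integral and the second is pathwise.
\end{lemma}

\begin{proof}
By Lemma \ref{iso}, both sides of \eqref{rep}, understood pathwise, are continuous on the separable space $\W_1^{1-H_i+\varepsilon}$. Therefore, almost surely, \eqref{rep} holds on the whole of this space. Now integrate $k=(K_1^*)^{-1}h$ against \eqref{Z}, and apply \eqref{rep} to $k$ and $g^\top k$. This gives \eqref{Y1}.

Take $h=S_r\psi$. This process is adapted and absolutely continuous, so its pathwise integral against $W_1$ is an It\^o integral. It converges in probability to $\int\psi\,dW_1$. Moreover, $A^*S_r\psi\to A^*\psi$ in $\Sp$ by Lemma \ref{LA}, which yields \eqref{Y2}.
\end{proof}

We need Girsanov's theorem in the following form. Put $z_v=\int_0^\cdot K_2v\,ds$. For $v\in L^2$ this path belongs to $C^\gamma$.

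\begin{lemma}\label{LG}
Let $z\in C^\gamma$, $v\in L^2$ and $\theta\in\R$ be nonrandom, and let $\psi=\theta\varphi+Av$ be computed along $X^{0,z}$. Then, for every measurable $F\ge0$,
$$
\E\Big[F(X^{0,z})\exp\Big\{\int\psi\,dW_1-\frac12\|\psi\|^2\Big\}\Big]=\E F(X^{\theta,z+z_v}).
$$
In particular, the laws of $X^{0,z}$ and $X^{\theta,z+z_v}$ are equivalent.
\end{lemma}

\begin{proof}
Let $\tau$ be the time at which $\int_0^t|\psi|^2ds$ reaches $R$, or $T$ if it does not. The exponential stopped at $\tau$ is a probability density. Under the new probability, $\widetilde W=W_1-\int_0^{\cdot\wedge\tau}\psi\,ds$ is a Wiener process. We have
$$\sigma_1(X)K_1\psi=\theta a(X)+\sigma_2(X)K_2v.$$
Thus, up to $\tau$, the process $X^{0,z}$ solves the equation with data $(\theta,z+z_v)$ and with the first noise constructed from $\widetilde W$. By (E1), it coincides up to $\tau$ with the solution of that equation. Since $\psi$ is nonanticipative, the event $\{\|\psi\|^2<R\}$ is the same for both processes. This proves the assertion for $F\ind{\{\|\psi\|^2<R\}}$. By Lemma \ref{LA}, $\|\psi\|$ is finite along both solutions, and it remains to let $R\to\infty$.
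\end{proof}

A shift of $W_2$ can be compensated by an adapted shift of $W_1$ so that the trajectory does not change. We show that this invariance determines the conditional law of the hidden noise. Put $\widehat W(t)=\E_0(W_2(t)\mid\F^X_T)$. It is defined as the mean of a regular conditional law, and is H\"older continuous of every order below $\frac12$.

\begin{theorem}\label{TG}
Under $P_0$, the conditional law of $W_2$ given $\F_T^X$ is Gaussian. Almost surely, for all $k\in\Sp$, the conditional law of $\int k\,dW_2$ is
\begin{equation}\label{cond}
\mathcal N\Big(\int k\,d\widehat W,\ \pair{k,Q^{-1}k}\Big).
\end{equation}
For every $\F^X_T$-measurable random element $v$ of $\Sp$, the forward integral of $Av$ exists and
\begin{equation}\label{mean}
\int Av\,d^-Y=\int Qv\,d\widehat W.
\end{equation}
\end{theorem}

\begin{proof}
First let $v\in\Sp$ be nonrandom, and put $G(v)=\int v\,dW_2-\int Av\,dW_1$. Condition on $W_2$ and apply Lemma \ref{LG} with $\theta=0$ and $-v$ in place of $v$. Then apply the Cameron--Martin theorem to $W_2$. We obtain
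$$
\E_0\Big[F(X)e^{G(v)-\frac12\pair{v,Qv}}\Big]
=\E_0\Big[F\big(X^{0,B^{H_2}-z_v}\big)e^{\int v\,dW_2-\frac12\|v\|^2}\Big]=\E_0F(X).
$$
By \eqref{Y2}, $G(v)=\int Qv\,dW_2-U(v)$, where $U(v)=\int Av\,d^-Y$ is $\F_T^X$-measurable. Replacing $v$ by $\lambda v$, we conclude that
$$
\E_0\Big(\exp\Big\{\lambda\int Qv\,dW_2\Big\}\Bigm|\F_T^X\Big)=\exp\Big\{\lambda U(v)+\frac{\lambda^2}2\pair{v,Qv}\Big\}.
$$
Outside one null set, this identity holds for the regular conditional law, for all rational $\lambda$ and all $v$ in a countable dense subset of $\Sp$. For these $v$ the variable $\int Qv\,dW_2$ is conditionally normal with mean $U(v)$ and variance $\pair{v,Qv}$. This is \eqref{cond} for $k=Qv$. By Lemma \ref{LA}, such $k$ are dense in $\Sp$, so \eqref{cond} extends to all $k$ by continuity. We have also proved \eqref{mean} for every nonrandom $v$.

To pass to random $v$, it suffices to show that the norms of the functionals $U_r(v)=\int S_rAv\,dY$ on $\Sp$ are bounded in probability as $r\downarrow0$. Indeed, \eqref{mean} holds for $v$ with finitely many values, and any random $v$ is a limit of those.

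By \eqref{Y1},
$$U_r(v)=\int S_rAv\,dW_1+\int A^*S_rAv\,dW_2.$$
The norm of the second functional is bounded in $r$ by Lemma \ref{LA}. Let $\Xi_r(t)$ be the value of the first one at $v=\ind{[0,t]}e$, where $e$ is a coordinate vector. The process $\Xi_r$ is continuous. Let $\Omega_R$ be the event that the norm of $A$ in $L^2$ is at most $R$. On $\Omega_R$, the It\^o integral $\Xi_r(t)-\Xi_r(s)$ has quadratic variation at most $R^2|t-s|$. Stopping at this level and using the Burkholder--Davis--Gundy inequality, we get
$$
\E_0\big[|\Xi_r(t)-\Xi_r(s)|^p\ind{\Omega_R}\big]\le C_pR^p|t-s|^{p/2},\qquad p\ge2.
$$
By Kolmogorov's criterion, the norms of $\Xi_r$ in $C^{(1-\varepsilon)/2}$ are bounded in probability. On step functions, and hence on $\Sp$, the first functional is given by pathwise integration against the processes $\Xi_r$. The required bound follows.
\end{proof}

We can now compute the likelihood.

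\begin{theorem}\label{TL}
For every $T>0$ the equation
\begin{equation}\label{fred}
h_T+AA^*h_T=\varphi
\end{equation}
has a unique solution $h_T\in L^2[0,T]$, and the statistics
$$
N(T)=\int_0^Th_T\,d^-Y,\qquad J(T)=\pair{h_T,\varphi}
$$
are well defined. The laws $\mu_\theta$ are equivalent, and
\begin{equation}\label{lik}
L_T(X,\theta):=\frac{d\mu_\theta}{d\mu_0}(X)=\exp\Big\{\theta N(T)-\frac{\theta^2}2J(T)\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{var}
J(T)=\min\big\{\|u\|^2_{H_1,T}+\|w\|^2_{H_2,T}\big\},
\end{equation}
where the minimum is over the pairs satisfying
\begin{equation}\label{adm}
\sigma_1(X(t))u(t)+\sigma_2(X(t))w(t)=a(X(t))
\end{equation}
almost everywhere on $[0,T]$. Unless $a(X)$ vanishes on $[0,T]$, the MLE is
$$\widehat\theta_T=N(T)/J(T).$$
\end{theorem}

\begin{proof}
Equation \eqref{fred} is uniquely solvable because $AA^*\ge0$. Put $v=Q^{-1}A^*\varphi$, which belongs to $\Sp$ by Lemma \ref{LA}. Then $A^*(\varphi-Av)=v$, so that $h_T=\varphi-Av$. By \eqref{Y2} and \eqref{mean}, the integral $N(T)$ exists under $P_0$ and
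$$
N(T)=\int\varphi\,d^-Y-\int A^*\varphi\,d\widehat W.
$$
Lemma \ref{LG}, applied conditionally on $W_2$, shows that $\mu_\theta\sim\mu_0$ and
$$
L_T(X,\theta)=\E_0\Big(\exp\Big\{\theta\int\varphi\,dW_1-\frac{\theta^2}2\|\varphi\|^2\Big\}\Bigm|\F_T^X\Big).
$$
In particular, $N(T)$ exists under every $P_\theta$. By \eqref{Y2},
$$\int\varphi\,dW_1=\int\varphi\,d^-Y-\int A^*\varphi\,dW_2.$$
By Theorem \ref{TG}, this variable is conditionally normal with mean $N(T)$ and variance $\pair{A^*\varphi,v}=\|\varphi\|^2-J(T)$. This proves \eqref{lik}.

Finally, $v$ minimizes $\|\varphi-Av'\|^2+\|v'\|^2$ over $v'\in L^2$, and the minimum equals $\|h_T\|^2+\|A^*h_T\|^2=J(T)$. The substitution $w=K_2v'$, $u=f-gw$ gives \eqref{var}.
\end{proof}

\begin{remark}
For $H_1=\frac12$, equation \eqref{fred} reads
$$
h_T(t)+H_2(2H_2-1)\,g(t)\int_0^T|t-s|^{2H_2-2}g(s)^\top h_T(s)\,ds=f(t).
$$
For constant coefficients, \eqref{fred} is, up to normalization, the equation of \cite{CCK} or \cite{Mish}. In general $h_T(t)$ depends on the whole trajectory, so $N(T)$ is an anticipating integral. Since $a$ is arbitrary, \eqref{lik} gives the likelihood ratio for any two Lipschitz drifts.
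\end{remark}

In spite of the anticipation, the error of the estimator has a martingale structure.

\begin{theorem}\label{TM}
The process $J$ is continuous and nondecreasing. Under $P_\theta$, the process $M=N-\theta J$ has a version that is a continuous local martingale with $\pair M=J$ in the augmented filtration of $X$. Furthermore:
\begin{enumerate}[\rm(i)]
\item If $J(\infty)=\infty$ $P_\theta$-a.s., then $\widehat\theta_T\to\theta$ $P_\theta$-a.s. In this case, for every $c>0$, the estimator at time $\inf\{t:J(t)=c\}$ has exactly the law $\mathcal N(\theta,1/c)$.
\item If $P_\theta(J(\infty)<\infty)>0$ for some $\theta$, then no consistent estimator exists.
\item $J(\infty)=\infty$ on every trajectory that, for some $\epsilon>0$, spends an infinite time in $\{|a|\ge\epsilon\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Monotonicity follows from \eqref{var}. Let $\pi_t$ be multiplication by $\ind{[0,t]}$ in $L^2[0,T]$. Since $\pi_tA=\pi_tA\pi_t$,
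$$J(t)=\pair{\pi_t\varphi,(I+\pi_tAA^*\pi_t)^{-1}\pi_t\varphi}.$$
The family $\pi_t$ is strongly continuous, so $J$ is continuous.

For each real $\lambda$, the process
$$\exp\{\lambda M(t)-\lambda^2J(t)/2\}=L_t(X,\theta+\lambda)/L_t(X,\theta)$$
is a positive $P_\theta$-martingale. Consequently, for $s<t$,
$$P_\theta\big(|M(t)-M(s)|>y,\ J(t)-J(s)\le r\big)\le2e^{-y^2/2r},$$
and $M$ is continuous in probability. We may therefore choose a c\`adl\`ag version of $M$, for which all these exponentials are martingales in the augmented filtration. After stopping when $J$ reaches a fixed level, the martingale identity extends analytically to imaginary $\lambda$. By \cite[Corollary II.2.48]{JS}, $M$ has the characteristics $(0,J,0)$. Thus it is a continuous local martingale with bracket $J$.

As $\widehat\theta_T-\theta=M(T)/J(T)$, statement (i) follows from the Dambis--Dubins--Schwarz theorem. On $\{J(\infty)<\infty\}$ the likelihood ratios above have positive finite limits. If this event has positive probability, the laws on $C[0,\infty)$ for $\theta$ and $\theta+\lambda$ are not singular, which proves (ii).

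By \eqref{ext} and the Sobolev inequality, $\|u\|_{L^{1/(1-H)}[0,T]}\le C\|u\|_{H,T}$ with $C$ independent of $T$. For $H=\frac12$ this is trivial. Suppose that the set $\{t\le T:|a(X(t))|\ge\epsilon\}$ has measure $\ell\ge1$. Integrating the absolute value of \eqref{adm} over this set and using H\"older's inequality, we get $\epsilon\ell\le C\ell^{H_2}J(T)^{1/2}$. This proves (iii).
\end{proof}

We turn to the rate of convergence. Introduce the finite-dimensional spaces of vector fields
$$
\mathcal V_1=\{\sigma_1(\cdot)b:\ b\in\R^d\},\qquad\mathcal V_2=\{\sigma_2(\cdot)b:\ b\in\R^m\}.
$$

\begin{theorem}\label{TR}
Let $a,\sigma_1,\sigma_2$ be smooth and $\mathbb Z^d$-periodic, and let $a\not\equiv0$. Then $T^{-\rho}J(T)\to j$ $P_\theta$-a.s., where $j\in(0,\infty)$ is nonrandom and $\rho$ is determined as follows.
\begin{enumerate}[\rm(i)]
\item If $a\in\mathcal V_2$, then $\rho=2-2H_2$ and $j=\lambda_{H_2}^{-1}\min\{|b|^2:a=\sigma_2b\}$.
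\item If $a\in(\mathcal V_1+\mathcal V_2)\setminus\mathcal V_2$ and $H_1>\frac12$, then $\rho=2-2H_1$ and $j=\lambda_{H_1}^{-1}\min\{|b|^2:a-\sigma_1b\in\mathcal V_2\}$.
\item In all other cases $\rho=1$, and $j$ may depend on $\theta$.
\end{enumerate}
In each case the model is locally asymptotically normal, the MLE is strongly consistent and asymptotically efficient, and
$$T^{\rho/2}(\widehat\theta_T-\theta)\Rightarrow\mathcal N(0,1/j).$$
\end{theorem}

\begin{proof}
Since $J$ is monotone, it is enough to consider integer $T$. Let $(u,w)$ be the minimizing pair in \eqref{var}. It depends on $T$.

\emph{Step 1. A coercivity estimate.} For each $t$ consider the vector field
$$\Psi_t(\cdot)=a(\cdot)-\sigma_1(\cdot)u(t)-\sigma_2(\cdot)w(t).$$
It belongs to $\mathcal V=\R a+\mathcal V_1+\mathcal V_2$, and \eqref{adm} says that $\Psi_t(X(t))=0$. Call an interval $[k,k+1]$ good if the increments of the noise on it lie in the event given by Lemma \ref{exc} for this space $\mathcal V$. Let $\mathcal G$ be the union of the good intervals. By the ergodic theorem, $\mathcal G$ almost surely has a positive density $p$. Hence $\ind{\mathcal G}(T\cdot)\to p$ in the weak-$*$ topology of $L^\infty[0,1]$.

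For $t$ in a good interval $I$,
$$
c\|\Psi_t\|_\infty^2\le\int_I|(\Psi_t-\Psi_s)(X(s))|^2ds
\le C\int_I\big(|u(t)-u(s)|^2+|w(t)-w(s)|^2\big)ds.
$$
Integrate in $t$, sum over $I$, and use \eqref{ext}, or $\|u\|_{1/2,T}=\|u\|$ when $H_1=\frac12$. The result is
\begin{equation}\label{coer}
\int_0^1\ind{\mathcal G}(Ts)\,\|\Psi_{Ts}\|_\infty^2\,ds\le CJ(T)/T.
\end{equation}
We combine \eqref{coer} with the following observation.

\smallskip
$(*)$ \emph{Let $y_T$ be bounded in $\W_2^\alpha[0,1]$ with $\alpha>0$, and let $\mathcal C$ be an affine subspace. If $\int_0^1\ind{\mathcal G}(Ts)\dist(y_T(s),\mathcal C)^2ds\to0$, then every weak limit point $y$ of $y_T$ takes its values in $\mathcal C$.}
\smallskip

Indeed, along the corresponding subsequence $y_T\to y$ strongly in $L^2$, so the integral tends to $p\int_0^1\dist(y,\mathcal C)^2ds$.

\emph{Step 2. Cases {\rm(i)} and {\rm(ii)}.} In case (ii), let $b_1$ be the shortest vector in $\mathcal C=\{b:a-\sigma_1b\in\mathcal V_2\}$, and write $a=\sigma_1b_1+\sigma_2b_2$. The constant pair $(b_1,b_2)$ satisfies \eqref{adm}. By \eqref{scale},
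$$
J(T)\le\lambda_{H_1}^{-1}|b_1|^2T^{2-2H_1}+\lambda_{H_2}^{-1}|b_2|^2T^{2-2H_2}.
$$
This is the required upper bound. It also shows that $J(T)=o(T)$ and that $u(T\cdot)$ is bounded in $\W_2^{\alpha_1}[0,1]$. Since $\dist(u(t),\mathcal C)\le C\|\Psi_t\|_\infty$, it follows from \eqref{coer} and $(*)$ that every weak limit point $y$ of $u(T\cdot)$ has values in $\mathcal C$. The projection of $y$ on the direction of $b_1$ is then the constant $b_1$, so $\|y\|^2_{H_1,1}\ge\lambda_{H_1}^{-1}|b_1|^2$. Weak lower semicontinuity of the norm gives the lower bound.

In case (i), let $b_2$ be the shortest vector in $\mathcal C=\{b:a=\sigma_2b\}$. The pair $(0,b_2)$ gives $J(T)\le jT^{2-2H_2}$. Hence $w(T\cdot)$ is bounded in $\W_2^{\alpha_2}[0,1]$, and $u(T\cdot)\to0$ in $L^2[0,1]$. Since $\dist(w(t),\mathcal C)\le C(\|\Psi_t\|_\infty+|u(t)|)$, the same argument applies to $w(T\cdot)$.

\emph{Step 3. Case {\rm(iii)}: positivity and the upper bound.} If $a\notin\mathcal V_1+\mathcal V_2$, then $\|\Psi_t\|_\infty\ge c$. If $H_1=\frac12$ and $a\notin\mathcal V_2$, then $\|\Psi_t\|_\infty+|u(t)|\ge c$ and $\|u\|^2\le J(T)$. In both situations \eqref{coer} gives $\liminf J(T)/T>0$.

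For a bounded interval $I$, put $D_{1/2,I}(y)=\int_I|y|^2dt$ and, for $H>\frac12$,
$$
D_{H,I}(y)=\kappa_H\int_I\int_I\frac{|y(t)-y(s)|^2}{|t-s|^{2H}}\,ds\,dt
+4\kappa_H\int_I\int_{\R\setminus I}\frac{|y(t)|^2}{|t-s|^{2H}}\,ds\,dt.
$$
Let $\bar J(I)$ be the infimum of $D_{H_1,I}(u')+D_{H_2,I}(w')$ over the pairs satisfying \eqref{adm} on $I$. Extension by zero in \eqref{ext} shows that $J(T)\le\bar J([0,T])$. The inequality $|y(t)-y(s)|^2\le2|y(t)|^2+2|y(s)|^2$ shows that $D_{H,I}$, and hence $\bar J(I)$, is subadditive over adjacent intervals. Using the pair $(f,0)$ and (E2), we get $\bar J(I)\le R_k$ for all $I\subset[k,k+1]$. Here $R_k$ is a fixed polynomial in the norms of the noise increments on $[k,k+1]$, so $(R_k)$ is integrable, stationary and ergodic.

Apply Kingman's subadditive ergodic theorem to the stationary solution from Lemma \ref{stat}. It gives $\bar J([1,T])/T\to j$ almost surely, with a finite constant $j$. By the absolute continuity in that lemma, the same holds for $X$. In particular, $\limsup J(T)/T\le j$.

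\emph{Step 4. Case {\rm(iii)}: the minimizers are small on the scale $T$.} By \eqref{scale} and Step 3, the functions
$$\tilde u=T^{-\alpha_1}u(T\cdot),\qquad\tilde w=T^{-\alpha_2}w(T\cdot)$$
are bounded in $\W_2^{\alpha_1}[0,1]$ and $\W_2^{\alpha_2}[0,1]$. We claim that $\tilde w\to0$ in $L^2$, and also $\tilde u\to0$ in $L^2$ if $H_1>\frac12$.

By minimality, $w(t)$ is orthogonal to $\{b:\sigma_2b\equiv0\}$. Therefore $|w(t)|\le C(1+|u(t)|+\|\Psi_t\|_\infty)$. Since $\alpha_2>\alpha_1$, estimate \eqref{coer} and $(*)$ with $\mathcal C=\{0\}$ prove the first claim.

Let $H_1>\frac12$ and $\mathcal C=\{b:\sigma_1b\in\mathcal V_2\}$. Then $\dist(u(t),\mathcal C)\le C(1+\|\Psi_t\|_\infty)$, so every weak limit point $y$ of $\tilde u$ has values in $\mathcal C$. For a smooth $n_1:[0,1]\to\mathcal C$, choose a smooth $n_2$ with $\sigma_1n_1(s)+\sigma_2n_2(s)\equiv0$. Adding a multiple of $(n_1,n_2)(\cdot/T)$ to $(u,w)$ preserves \eqref{adm}. Minimality and \eqref{scale} give
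$$
\pair{\tilde u,n_1}_{H_1,1}=-T^{\alpha_1-\alpha_2}\pair{\tilde w,n_2}_{H_2,1}\to0.
$$
Thus $y$ is orthogonal to all smooth $\mathcal C$-valued functions. Hence $y=0$, which proves the second claim.

\emph{Step 5. Case {\rm(iii)}: the lower bound.} Fix $\epsilon\in(0,\frac14)$ and consider the intervals $I_r=[r,T-r]$ with $r\in[\epsilon T,2\epsilon T]$. By \eqref{ext}, the first term of $D_{H_2,I_r}(w)$ is at most $\|w\|^2_{H_2,T}$. The second term is at most
$$
C\int_0^T|w(t)|^2\big(|t-r|^{-2\alpha_2}+|T-r-t|^{-2\alpha_2}\big)dt.
$$
Its average over $r$ does not exceed $C\epsilon^{-2\alpha_2}T\|\tilde w\|^2_{L^2[0,1]}=o(T)$. The same estimates apply to $u$ if $H_1>\frac12$, and there is no boundary term if $H_1=\frac12$. Consequently $\bar J(I_r)\le J(T)+o(T)$ for some $r$. By subadditivity and the ergodic theorem,
$$
\bar J([1,T])\le J(T)+4\epsilon T\,\E R_0+o(T).
$$
As $\epsilon$ is arbitrary, $J(T)/T\to j$, and $j>0$ by Step 3.

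\emph{Step 6. Statistical conclusions.} By Theorem \ref{TM} and the martingale central limit theorem, $T^{-\rho/2}M(T)\Rightarrow\mathcal N(0,j)$. The identity
$$
\log\frac{L_T(X,\theta+\lambda T^{-\rho/2})}{L_T(X,\theta)}=\lambda T^{-\rho/2}M(T)-\frac{\lambda^2}2T^{-\rho}J(T)
$$
gives local asymptotic normality. Also,
$$T^{\rho/2}(\widehat\theta_T-\theta)=j^{-1}T^{-\rho/2}M(T)+o_P(1).$$
This yields the limit law and efficiency in the sense of H\'ajek and Le Cam. Strong consistency follows from Theorem \ref{TM}(i).
\end{proof}

Equation \eqref{example} falls under case (i) for $\epsilon=0$ and under case (ii), with $b=1$, for $\epsilon\ne0$. This proves the assertion made in the introduction.

None of the preceding results requires $H_2-H_1>\frac14$. The next theorem shows what this condition means for the nonlinear equation.

\begin{theorem}\label{TE}
Let $\nu$ be the law on $C[0,T]$ of the solution of $dX=\sigma_1(X)\,dB^{H_1}$, $X(0)=x$.
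\begin{enumerate}[\rm(i)]
\item If $H_2-H_1>\frac14$, then $\mu_\theta\sim\nu$. In particular, for $H_1=\frac12$ and $H_2>\frac34$ the solution of \eqref{sde} is a semimartingale in its own filtration.
\item If $H_2-H_1\le\frac14$ and $\sigma_2(x)\neq0$, then $\mu_\theta\perp\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{TL} we may take $\theta=0$. Steps 1--3 prove (i), and Step 4 proves (ii). We denote the Hilbert--Schmidt norm by $\|\cdot\|_{HS}$.

\emph{Step 1. Expansion of $A$ in nonrandom operators.} Choose $H'\in(H_1+\frac14,H_2)$ and put $q=\frac12-(H_2-H')$. Let $(\chi_k)$ be an enumeration of the functions $(1+l)^{-q}\cos(\pi lt/T)$, $l\ge0$, multiplied by the $d\times m$ matrix units. Since $q<\frac12\le H_1$, for $\beta\in(q,H_1)$ the cosine expansion gives
$$
g=\sum_kg_k\chi_k\quad\text{in }L^2,\qquad\Theta:=\sum_kg_k^2\le C\|g\|_{C^\beta}^2.
$$
Put $A_k=K_1^{-1}\chi_kK_2$ and $A'=K_1^{-1}K_{H'}$.

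By Lemma \ref{iso} and duality, $\|K_H^*\psi\|^2$ is comparable to $\int|\widehat\psi(\xi)|^2(1+|\xi|)^{1-2H}d\xi$. The numbers $2q$ and $2\alpha_2$ are less than one and their sum exceeds one. Therefore
$$
\sum_{l\in\mathbb Z}(1+|l|)^{-2q}(1+|\xi+\pi l/T|)^{-2\alpha_2}\le C(1+|\xi|)^{1-2q-2\alpha_2}=C(1+|\xi|)^{1-2H'}.
$$
It follows that $\sum_k\|K_2^*\chi_k^\top\psi\|^2\le C\|K_{H'}^*\psi\|^2$ for $\psi\in L^2$. As $K_1^*$ has dense range, this means that
\begin{equation}\label{dom}
\sum_kA_kA_k^*\le CA'(A')^*.
\end{equation}
By \eqref{dom}, the series $\sum g_kA_kv$ converges in $L^2$ for every $v$. Applying $K_1$, we see that its sum is $Av$.

Up to isomorphisms, $A'$ is the embedding $\W_2^{H'-1/2}\subset\W_2^{H_1-1/2}$. Its singular values are $O(n^{H_1-H'})$, and their fourth powers are summable. Hence
\begin{equation}\label{HS}
\sum_{k,l}\|A_k^*A_l\|_{HS}^2=\Big\|\sum_kA_kA_k^*\Big\|_{HS}^2<\infty.
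\end{equation}

\emph{Step 2. An entropy bound.} Let $(e_i)_{i\ge1}$ be an orthonormal basis of $L^2([0,T];\R^m)$, and let $\Pi_n$ be the projection on the span of $\{e_i:i>n\}$. By \eqref{HS},
$$
\delta_n^2:=\sum_{k,l}\|\Pi_nA_k^*A_l\Pi_n\|^2_{HS}
$$
is finite and tends to zero. For $n'>n\ge0$ put
$$\Pi=\Pi_n-\Pi_{n'},\qquad\eta=\sum_{n<i\le n'}e_i\int e_i\,dW_2.$$
In this step $X=X^{0,z_\eta}$, and $\nu_{n,n'}$ is its law. The path $z_\eta$ is a conditional expectation of $B^{H_2}$. By Jensen's inequality and (E2), all moments of $\|g\|_{C^\beta}$ are bounded uniformly in $n,n'$.

By Lemma \ref{LG}, the joint law of $(\eta,X)$ has the density
$$\exp\Big\{\int A\eta\,dY-\frac12\|A\eta\|^2\Big\}$$
with respect to the product of the standard Gaussian law and $\nu$. Here the integral is an It\^o integral: $Y$ is a Wiener process under $\nu$, and has the drift $A\eta$ under the joint law. The relative entropy of the joint law with respect to the product is thus $\frac12\E\|A\eta\|^2<\infty$.

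Put $D=\Pi A^*A\Pi$. The density shows that the conditional law of $\eta$ given $X$ is Gaussian, with covariance $(I+D)^{-1}$ on the range of $\Pi$. Its entropy relative to the standard Gaussian law equals
$$
\tfrac12\big(\E(\|\eta\|^2\mid X)-(n'-n)+\log\det(I+D)\big).
$$
Since $\E\|\eta\|^2=n'-n$, the chain rule for relative entropy gives
\begin{align*}
2\Ent(\nu_{n,n'}\mid\nu)&=\E\big[\|A\eta\|^2-\log\det(I+D)\big]\\
&\le\E\big[\|A\eta\|^2-\tr D\big]+\tfrac12\E\|D\|_{HS}^2.
\end{align*}
The first expectation on the right need not vanish, because $A$ depends on $\eta$ through $X$. However, by Step 1,
$$
\|A\eta\|^2-\tr D=\sum_{k,l}g_kg_l\,\zeta_{kl},\qquad
\zeta_{kl}=\pair{A_k\eta,A_l\eta}-\tr(\Pi A_k^*A_l\Pi).
$$
Each $\zeta_{kl}$ is a centered Gaussian quadratic form with nonrandom coefficients, so $\E\sum\zeta_{kl}^2\le2\delta_n^2$. By the Cauchy--Schwarz inequality, the double sum is at most $\Theta(\sum\zeta_{kl}^2)^{1/2}$, and $\|D\|_{HS}\le\Theta\delta_n$. We arrive at
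\begin{equation}\label{ent}
\Ent(\nu_{n,n'}\mid\nu)\le C(\delta_n+\delta_n^2).
\end{equation}

\emph{Step 3. Passage to the limit.} As $n'\to\infty$, the It\^o--Nisio theorem shows that $z_\eta$ converges almost surely in $C^\gamma$ to
$$B^{H_2}-\sum_{i\le n}z_{e_i}\int e_i\,dW_2.$$
Let $\nu_n$ be the law of the solution driven by this path. By (E2), $\nu_{n,n'}\to\nu_n$ weakly. Relative entropy is lower semicontinuous, so \eqref{ent} holds for $\nu_n$. Thus $\nu_n\ll\nu$, and $\nu_n\to\nu$ in total variation by Pinsker's inequality.

On the other hand, Lemma \ref{LG}, applied conditionally on $W_2$, gives $\nu_n\sim\mu_0$ for every $n$. Hence $\mu_0\ll\nu$. Conversely, a $\mu_0$-null set is null for every $\nu_n$, and therefore for $\nu$. This proves (i).

\emph{Step 4. Singularity.} Let $\delta=H_2-H_1\le\frac14$. For $n$ a power of two, put $\Delta=T/n$ and
$$\nabla_ky=y((k+2)\Delta)-2y((k+1)\Delta)+y(k\Delta),\qquad0\le k\le n-2.$$
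The sequences $\xi_k=\Delta^{-H_1}\nabla_kB^{H_1}$ and $\xi_k'=\Delta^{-H_2}\nabla_kB^{H_2}$ are independent, stationary and Gaussian. Their covariances are summable and do not depend on $n$. Their coordinates have variances $s_i=4-4^{H_i}>0$. Consider the statistic
$$
V_n=\Delta^{1-2\delta}\sum_k\big(|\Delta^{-H_1}\nabla_kZ|^2-s_1d\big).
$$
When $H_1=\frac12$, we define $Z$ by a sequence of Riemann sums that converges almost surely under both $\mu_0$ and $\nu$. Under $\nu$, the statistic equals $V_n^0=\Delta^{1-2\delta}\sum_k(|\xi_k|^2-s_1d)$.

Under $P_0$, for every small $\epsilon>0$, Young's estimate gives
$$\Delta^{-H_1}\nabla_kZ=\xi_k+\Delta^\delta g(k\Delta)\xi_k'+O(\Delta^{H_2-\epsilon}),\qquad|\xi_k|+|\xi_k'|=O(\Delta^{-\epsilon}),$$
almost surely and uniformly in $k$. Since $H_2>2\delta$, it follows that
\begin{equation}\label{Vn}
V_n=V_n^0+2\Delta^{1-\delta}\sum_k\xi_k^\top g(k\Delta)\xi_k'+\Delta\sum_k|g(k\Delta)\xi'_k|^2+o(1).
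\end{equation}

Let $\upsilon_k$ be a fixed entry of $\xi_k(\xi_k')^\top$ or of $\xi_k'(\xi_k')^\top-s_2I$. This sequence is centered and has summable covariances. Let $y\in C^{1/3}$ be random, with arbitrary dependence on the noise. Telescoping its dyadic step approximations, we get
$$
\Big|\Delta\sum_ky(k\Delta)\upsilon_k\Big|\le C\|y\|_{C^{1/3}}\sum_{i=0}^{\log_2n}2^{-i/3}\Delta\sum_{I}\Big|\sum_{k\Delta\in I}\upsilon_k\Big|,
$$
where $I$ runs over the $2^i$ dyadic subintervals of $[0,T)$ of level $i$. The sum over $i$ has expectation at most
$$C\sum_i2^{-i/3}\Delta\,2^i(n2^{-i})^{1/2}\le C\Delta^{1/3}.$$
Apply this bound to the entries of $g$ and $g^\top g$ in \eqref{Vn}. As $\delta<\frac13$,
$$
V_n-V_n^0\longrightarrow V:=s_2\int_0^T\tr(g^\top g)\,dt
$$
in probability, and almost surely along a subsequence. Here $V>0$, because $g(0)\ne0$.

The variable $V_n^0$ is a centered Gaussian quadratic form. Its operator has rank at most $nd$ and norm $O(\Delta^{1-2\delta})=O(n^{-1/2})$. These operators are bounded in Hilbert--Schmidt norm and tend to zero in operator norm. Hence $V_n^0\to0$ weakly in $L^2(\Omega)$. By the Banach--Saks theorem, the Ces\`aro means of a further subsequence of $V_n^0$ tend to zero in $L^2(\Omega)$. The corresponding means of $V_n$ tend in probability to $0$ under $\nu$ and to $V>0$ under $\mu_0$. This proves (ii).
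\end{proof}

\begin{remark}
Transforming the rougher noise into a martingale and then conditioning the Girsanov density is the scheme of \cite{CCK,Mish}. There the conditioning is a Gaussian projection, which Theorem \ref{TG} replaces. The closest classical analogue of that theorem is the theory of conditionally Gaussian It\^o processes \cite[Chapters 11--12]{LS}. It requires the hidden signal to enter through an ordinary drift, and $B^{H_2}$ does not. The entropy identity in Step 2 is of the kind used for Gaussian channels with feedback \cite{KZZ}. In Lemma \ref{stat}, adjoining the past of the noise to the state and transferring a change of the initial point to the noise are ideas familiar from \cite{HO}.
\end{remark}

\section{Appendix}\label{app}

We begin with a mapping property of fractional integrals. The Fourier multiplier $(1+i\xi)^{-\alpha}$ is an isomorphism between the Besov spaces $B^s_{p,p}(\R)$ and $B^{s+\alpha}_{p,p}(\R)$, and both it and its inverse are causal \cite{Tr}. On functions supported in $[0,\infty)$ it acts as $e^{-t}I_{0+}^\alpha e^t$. Using extension by zero, we see that $I_{0+}^\alpha$ is an isomorphism from $L^2$ onto $\W_2^\alpha$ for $\alpha<\frac12$, and from $\W_1^s$ onto $\W_1^{s+\alpha}$ for $0<s<1-\alpha$. By reflection, the same holds for $I_{T-}^\alpha$. The first lemma shows that the power weights in $K_H$ do not affect these properties for $s$ near $\frac12$.

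\begin{lemma}\label{iso}
Let $\alpha=H-\frac12\in[0,\frac12)$ and $\alpha<s<1-\alpha$. Then the maps
$$
K_H:L^2\to\W_2^\alpha,\qquad K_H:\W_1^s\to\W_1^{s+\alpha},\qquad K_H^*:\W_1^{s-\alpha}\to\W_1^s
$$
are isomorphisms.
\end{lemma}

\begin{proof}
Assume $\alpha>0$ and put
$$
\Lambda h(t)=\int_0^\infty h(e^{-y}t)\,\varpi(y)\,dy,\qquad
\varpi(y)=\frac{2(\cosh\alpha y-1)}{y(e^y-1)}\le Ce^{-(1-\alpha)y}.
$$
An equivalent norm in $\W_1^s$ is the Slobodetskii seminorm, over the whole line, of the extension by zero. By homogeneity, the dilation $h\mapsto h(e^{-y}\cdot)$, followed by restriction to $[0,T]$, has norm at most $Ce^{(1-s)y}$ in $\W_1^s$. Its norm in $L^2$ is at most $e^{y/2}$. The adjoint dilation $h\mapsto e^yh(e^y\cdot)$ has norm at most $Ce^{sy}$ in $\W_1^s$. All three exponents are smaller than $1-\alpha$. Hence $\Lambda$ is bounded in $L^2$ and in $\W_1^s$, and $\Lambda^*$ is bounded in $\W_1^s$. Their exponentials are therefore automorphisms of these spaces.

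The monomial $t^n$ is an eigenfunction of $\Lambda$. By Frullani's integral, its eigenvalue is
$$
\sum_{k\ge1}\log\frac{(n+k)^2}{(n+k)^2-\alpha^2}=\log\frac{\Gamma(n+1-\alpha)\Gamma(n+1+\alpha)}{\Gamma(n+1)^2}.
$$
Consequently,
$$
c_HI_{0+}^\alpha e^\Lambda t^n=c_H\frac{\Gamma(n+1-\alpha)}{\Gamma(n+1)}\,t^{n+\alpha}=K_Ht^n.
$$
Polynomials are dense in $L^2$ and in $\W_1^s$. Both spaces are embedded in $L^1(t^{-\alpha}dt)$, which $K_H$ maps continuously into $L^1$. Thus $K_H=c_HI_{0+}^\alpha e^\Lambda$ on both of them. Taking adjoints in $L^2$ and using density again, we get $K_H^*=c_He^{\Lambda^*}I_{T-}^\alpha$ on $\W_1^{s-\alpha}$. The lemma follows from these factorizations.
\end{proof}

In the two remaining lemmas the coefficients are smooth and $\mathbb Z^d$-periodic, $\theta$ is fixed, and solutions are regarded as paths on the torus $\mathbb T^d$. We denote by $\Phi_t(x)$ the solution starting from $x$.

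\begin{lemma}\label{exc}
Let $\mathcal V$ be a finite-dimensional space of smooth vector fields on $\mathbb T^d$. There are $c>0$ and an event of positive probability, determined by the noise on $[0,1]$, on which
$$
\int_0^1|\Psi(\Phi_t(x))|^2dt\ge c\|\Psi\|_\infty^2\qquad\text{for all }x\in\mathbb T^d,\ \Psi\in\mathcal V.
$$
\end{lemma}

\begin{proof}
Choose $r>0$ such that every $\Psi\in\mathcal V$ has Lipschitz constant at most $\|\Psi\|_\infty/(4r)$. We first construct a single smooth control $b$ for which every solution of $\dot y=\sigma_1(y)\dot b$ is $r/3$-dense in the torus.

Given $x$, take a smooth $r/4$-dense curve $y$ starting from $x$ and constant near its ends. It is produced by the control $\dot b=\sigma_1^{-1}(y)\dot y$. The same control produces an $r/3$-dense curve from every point of a neighbourhood of $x$. When followed by its time reversal, it returns every point of the torus to its initial position. Cover the torus by finitely many such neighbourhoods and concatenate the corresponding loops. This gives the required control.

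Run this control in a short time interval, and keep it constant for the rest of $[0,1]$. The effect of the bounded drift tends to zero with the length of that interval, uniformly in $x$. We thus obtain a smooth driving path $(b,0)$ for which all trajectories of the flow are $r/2$-dense. By (E2) and compactness, this path has a neighbourhood in which all trajectories are $r$-dense and have uniformly bounded H\"older seminorms. The neighbourhood has positive probability.

On this event, every trajectory spends a time bounded from below within distance $2r$ of a maximum point of $|\Psi|$. During that time $|\Psi|\ge\|\Psi\|_\infty/2$.
\end{proof}

\begin{lemma}\label{stat}
There is a solution $\bar X$ on $\mathbb T^d$, with a random initial value, that is stationary and ergodic under integer time shifts and has the following property. For every $x$, the law of $(\Phi_t(x))_{t\ge1}$ is absolutely continuous with respect to the law of $(\bar X(t))_{t\ge1}$.
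\end{lemma}

\begin{proof}
Construct the two noises from independent two-sided Wiener processes $\omega_1,\omega_2$ by the Mandelbrot--Van Ness formula. The position at time $k$, together with the increments of $(\omega_1,\omega_2)$ before $k$, is a homogeneous Markov chain on a Polish space. Its second component is itself a Markov chain, whose only invariant law is the Wiener measure.

The laws with this second marginal form a weakly compact convex set. On this set, weak convergence implies convergence of the integrals of all bounded functions that are continuous in the position and measurable in the noise. By (E2), the transition operator preserves this class of functions. The Krylov--Bogolyubov argument therefore gives an invariant law. Take an ergodic component of it, and let $\bar X$ be the solution started from that component.

Lift $\bar X(0)$ to $[0,1)^d$. Let $y(t)$ move linearly from $\bar X(0)$ to $x$ during $[0,1]$ and stay at $x$ afterwards. Put $X'(t)=\Phi_t(y(t))$. Then $X'(0)=\bar X(0)$, and $X'(t)=\Phi_t(x)$ for $t\ge1$. By the chain rule, or the It\^o--Wentzell formula if $H_1=\frac12$, the process $X'$ solves the equation with $B^{H_1}$ replaced by $B^{H_1}+\int_0^\cdot u\,ds$, where
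$$
u(t)=\sigma_1^{-1}(X'(t))\,D\Phi_t(y(t))\,\dot y(t).
$$
This process is adapted, vanishes outside $[0,1]$, and is H\"older continuous on $[0,1]$ of an order greater than $\alpha_1$. Since $\alpha_1<\frac12$, it belongs to the $L^2$-Sobolev space of order $\alpha_1$ on the line. Its left-sided fractional derivative $\mathcal D_+^{\alpha_1}u$ is therefore adapted, vanishes on the negative half-line and belongs to $L^2(\R)$.

The shift of $B^{H_1}$ corresponds to adding a constant multiple of $\int_0^\cdot\mathcal D_+^{\alpha_1}u\,ds$ to $\omega_1$. By Girsanov's theorem and localization, an adapted drift with almost surely finite energy on $[0,\infty)$ gives a law that is absolutely continuous with respect to the Wiener measure. Apply this conditionally on $\bar X(0)$, the past of $\omega_1$ and the whole of $\omega_2$. It shows that the law of $X'$ is absolutely continuous with respect to that of $\bar X$. Restriction to $t\ge1$ completes the proof.
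\end{proof}

\end{document}
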